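# Rate optimality of the likelihood ratio test for the likelihood ratio order: an approach valid for arbitrary margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test homogeneity of ordered treatments against the likelihood ratio order, using $n$ independent observations. The number of treatments, their sample sizes and the response distribution are arbitrary, so the table may be sparse and the data may be ungrouped. An explicit effective dimension $\Delta$, at most of order $\log^2 n$, is attached to the margins. At any fixed level, the exact conditional likelihood ratio test is shown to be consistent against all likelihood ratio ordered alternatives whose total squared Hellinger distance from homogeneity is of larger order than $\sqrt\Delta$. When $\Delta\to\infty$, no test is uniformly consistent at a smaller order. For $I$ groups of equal size and a continuous response, the detection boundary is $\sqrt{\log I\log n}$. We also prove that the test-statistic is conditionally asymptotically normal under homogeneity whenever the observed margins have $\Delta\to\infty$, with no condition on the expected cell counts.

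## 1 Introduction

We wish to compare $I\ge2$ ordered treatments through a real response, which may be categorical, continuous or mixed. Treatment $i$ yields $n_i\ge1$ observations with law $P_i$, and all $n=\sum_i n_i$ observations are independent. Let $\bar P=\sum_i(n_i/n)P_i$ be the pooled law. The treatments are *likelihood ratio ordered* if there are versions $f_i$ of $dP_i/d\bar P$ such that
$$
f_i(y)f_{i'}(y')\ge f_i(y')f_{i'}(y),\qquad i<i',\ y<y'. \tag{1}
$$
The hypotheses are
$$
H_0:\ P_1=\dots=P_I\qquad\text{versus}\qquad H_1:\ \text{(1) holds and }H_0\text{ does not}.
$$

The data form a table $(N_{ij})$ with one column for each distinct observed response. The likelihood ratio test-statistic is
$$
G^2=2\sup_{\pi}\sum_{i,j}N_{ij}\log\frac{\pi_{ij}}{N_{\bullet j}/n},
$$
where $\pi$ runs over the positive matrices with unit row sums whose local odds ratios $\pi_{ij}\pi_{i+1,j+1}/(\pi_{i+1,j}\pi_{i,j+1})$ are all at least one. The *exact test* of level $\alpha$ rejects when $G^2$ exceeds the $1-\alpha$ quantile of its null distribution given both margins. We measure the departure from $H_0$ by
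$$
\rho^2=\sum_{i=1}^I n_i\int(\sqrt{f_i}-1)^2\,d\bar P .
$$
If $\rho^2\to0$, even a test that knows the alternative cannot distinguish it from sampling under $\bar P$.

For a fixed table with large counts, $G^2$ has a chi-bar-square limit. This is due to Dykstra et al. (1995) for two treatments and to Dardanoni and Forcina (1998) in general. Agresti and Coull (1998) considered exact conditional inference. Martín, Mata and Pardo (2014) extended the limit to phi-divergence test-statistics and expressed its weights through a Kronecker product. They argued that so strong an ordering should give high power, and their simulations favoured some of those statistics over $G^2$. This raises two questions: how much power does the ordering provide, and can another test-statistic do substantially better?

The closest optimality result known to us is that of Wei et al. (2019), for the Gaussian sequence model. They showed that the likelihood ratio test has the optimal squared radius for the monotone cone in $\mathbb R^d$, of order $\sqrt{\log d}$, but is suboptimal for some other cones. For two continuous samples, Carolan and Tebbs (2005) proposed tests for (1), and Groeneboom and Pyke (1983) proved asymptotic normality of a related quadratic rank statistic. Estimation under (1) is treated by Hütter et al. (2020) and by Mösching and Dümbgen (2020), whose algorithm covers ungrouped data.

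We answer both questions at the level of minimax rates. Section 2 defines the effective dimension $\Delta$, starting from the Kronecker structure found by Martín, Mata and Pardo. Section 3 introduces a quadratic approximation to $G^2$. Section 4 shows that the exact test detects $\rho^2\gg\sqrt\Delta$. It also shows, for $\Delta\to\infty$, that this order cannot be improved and that $G^2$ has a normal null limit. Section 5 gives examples, and the longer proofs are in the Appendix.

Limits are taken along arbitrary sequences of models, with $\alpha\in(0,1)$ fixed. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2 Modeling local odds ratios through dyadic blocks

The *row cuts* of the design, and the *column cuts* of a law $P$ with distribution function $F$, are
$$
\mathcal S=\{(n_1+\dots+n_i)/n:1\le i<I\},\qquad \mathcal T=\{F(y),F(y-):y\in\mathbb R\}\cap(0,1).
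$$
Any product $\mathcal X=\mathcal S\times\mathcal T\subset(0,1)^2$ is called a *grid*. It is a *lattice grid* if its cuts are multiples of $1/n$, as happens when $P$ is the pooled empirical law.

For $x=(s,t)$ put $\bar s=\min(s,1-s)$, $\bar t=\min(t,1-t)$ and $v(x)=n\bar s\bar t$. Divide $(0,1)$ into the intervals $(2^{-k-1},2^{-k}]$, $k\ge1$, and their mirror images, assigning $1/2$ to the left half. A *block* $B$ is a nonempty intersection of $\mathcal X$ with a product of two such intervals. With $v_B=\sup_Bv$, the **effective dimension** is
$$
\Delta=1+\sum_B\min(1,v_B).
$$
We write $\Delta(P)$ or $\Delta(\mathcal X)$ when necessary. If every cut of $\mathcal X$ is within bounded distance, on the logit scale, of a cut of $\mathcal X'$, then $\Delta(\mathcal X)\le C\Delta(\mathcal X')$.

Let $R_x$ be the rectangle between $x$ and the corner of its quadrant of the unit square. The quadrants of $(0,0)$ and $(1,1)$ are called *positive*, and the other two *negative*. Put $\iota_x=\pm1_{R_x}$, with the sign of the quadrant. Subtracting the row and column means of $\iota_x$ and adding back its overall mean gives
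$$
e_x=(1_{[0,s]}-s)\otimes(1_{[0,t]}-t).
$$
For a finitely supported measure $\mu$ on $\mathcal X$, let $g_\mu=\int e_x\,d\mu(x)$.

A function that is constant on the cells of a finite grid has a unique representation $\theta=g_\mu+r$, where $r$ is *additive*, that is, a row effect plus a column effect. The masses of $\mu$ are the local log odds ratios of $e^\theta$. Thus the order restriction is $\mu\ge0$, and all measures below are nonnegative.

For functions on the unit square write $\langle h\rangle=n\int h$, $\|h\|_p=\langle|h|^p\rangle^{1/p}$ and $\|h\|=\|h\|_2$. The kernel
$$
\kappa(x,x')=\langle e_xe_{x'}\rangle=n(s\wedge s'-ss')(t\wedge t'-tt')
$$
is $n$ times the matrix $\boldsymbol K^{-1}(\boldsymbol\nu)\otimes\boldsymbol K^{-1}(\boldsymbol\pi)$ of Martín, Mata and Pardo.

Number the dyadic intervals consecutively by the integers, and let $d(B,B')$ be the resulting $\ell^1$ distance between blocks. On a finite grid, $v_B$ is attained at an innermost point $x_B\in B$. Write $R_B=R_{x_B}$, and let $R_B^+$ be $R_B$ doubled in both directions from its corner. Blocks in the same quadrant are ordered by inclusion of their rectangles. An *antichain* is a family of pairwise incomparable blocks.

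**Lemma 1.** *Let $L\ge1$ and $\Delta(\mathcal X)\le CL^2$.*

*(a) For $x\in B$ and $x'\in B'$ we have $0\le\kappa(x,x')\le C\sqrt{v_Bv_{B'}}\,2^{-d(B,B')/2}$, and $\kappa(x,x')\ge cv_B$ if $B=B'$. Consequently*
$$
\|g_\mu\|^2\asymp\sum_Bv_B\mu(B)^2,\qquad \Big\|\int1_{R_x}\,d\mu\Big\|\le2\|g_\mu\|.
$$

*(b) At most $CL\max(1,u^{-1/2})$ blocks have $u\le v_B<2u$. In particular, for $\gamma>0$ and $u\ge1$,*
$$
\sum_{v_B\ge1}v_B^{-\gamma}\le C_\gamma L,\qquad \sum_{v_B<1}v_B^{3/4}\le CL,\qquad\sum_{v_B<u}v_B\le CuL,
$$
*and at least $\Delta-CL\log(2u)$ blocks have $v_B\ge u$.*

*(c) For an antichain $\mathcal A$ of a finite grid and $p\ge1$,*
$$
\Big\|\sum_{B\in\mathcal A}1_{R_B^+}\Big\|_p\le Cp\Big(\sum_{B\in\mathcal A}v_B\Big)^{1/p}.
$$

**Proof.** For (a), use
$$
s\wedge s'-ss'=\sqrt{s(1-s)s'(1-s')}\;e^{-|\operatorname{logit}s-\operatorname{logit}s'|/2},
$$
the bound $\sum_{B'}2^{-d(B,B')/2}\le C$, and $\langle1_{R_x}1_{R_{x'}}\rangle\le4\kappa(x,x')$.

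The blocks counted in (b) form a bounded number of antichains, each within one quadrant. Since the grid is a product, two members of such an antichain have a least upper bound among the blocks, and different pairs have different least upper bounds. An antichain with $b$ members therefore satisfies $\frac12b(b+1)\min(1,u)\le\Delta$. The other assertions follow by summing over dyadic $u$.

For (c), treat each quadrant separately and list its rectangles by increasing width. Those containing a given point are consecutive. The intersection of the $i$th and the $(i+m)$th has at most $2^{1-m}$ times the area of the $i$th. Hence the set covered more than $m$ times has $\langle\cdot\rangle$-measure at most $C2^{-m}\sum_{\mathcal A}v_B$, which gives (c). ∎

The overlap argument in (c) is of the kind used by Córdoba and Fefferman (1975).

## 3 The test-statistic and its quadratic approximation

List the observations in treatment order and let $\sigma(k)$ be the rank of the $k$th response, with ties broken at random. Under $H_0$, and given the margins, $\sigma$ is a uniform permutation. Put $\xi_k=((k-\frac12)/n,(\sigma(k)-\frac12)/n)$. At lattice points $x=(s,t)$ define
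$$
Z(x)=\sum_ke_x(\xi_k)=\#\{k:\xi_k\le x\}-nst .
$$
On the grid of the observed table, maximization over the row effects shows that $G^2/2=\sup\ell(\theta)$ over $\theta=g_\mu+r$, where
$$
\ell(\theta)=\sum_k\theta(\xi_k)-\langle e^\theta-1\rangle=\int Z\,d\mu-\langle e^\theta-1-\theta\rangle. \tag{2}
$$

In a sparse table the fitted $\theta$ need not be small, or even finite, so we expand (2) on a restricted set of measures. Fix a sufficiently large absolute constant $v_0$. Let $m_B=v_B^{-2/5}$ if $v_B\ge v_0$ and $m_B=0$ otherwise. For a function $z$ on the grid put
$$
\mathcal M=\{\mu:\mu(B)\le m_B\text{ for all }B\},\qquad q(\mu;z)=\int z\,d\mu-\tfrac12\|g_\mu\|^2,\qquad Q(z)=\max_{\mu\in\mathcal M}q(\mu;z).
$$
The maximizer is denoted by $\mu_z$.

The observed column cuts are random, so we also need to move cuts. A *displacement* is a map $x=(s,t)\mapsto x'=(s,t')$ with
$$
|t'-t|\le\bar t\,\min\{1/2,\,3v(x)^{-2/5}\}.
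$$
The image of $\mu$ under a displacement is written $\mu'$.

**Lemma 2.** *Let $\mathcal X$ be a lattice grid with $\Delta(\mathcal X)\le CL^2$, and put $z_B^*=\max_B|z|$.*

*(a) Suppose $\mu$ maximizes $q(\cdot;z)$ among the measures carried by a given subset of $\mathcal X$, with or without the bounds $m_B$. Then $\mu(B)\le Cz_B^*/v_B$. For any measure, deleting its mass on a family of blocks lowers $q$ by at most $C\sum z_B^{*2}/v_B$, summed over that family. For every $\mu\in\mathcal M$,*
$$
Q(z)-q(\mu;z)\ge\tfrac12\|g_\mu-g_{\mu_z}\|^2 .
$$

*(b) There is a nonrandom function $\Gamma\ge0$, constant on the lattice squares of side $1/n$, with $\langle\Gamma^3e^{2\Gamma}\rangle\le CL$, such that every $\mu\in\mathcal M$ and every displacement satisfy*
$$
|g_{\mu'}|\le\Gamma,\qquad\|g_{\mu'}\|^2\le\|g_\mu\|^2+CL .
$$

*(c) If $\mu\in\mathcal M$ and $r$ is additive with $|r|\le C$, then*
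$$
\ell(g_\mu)\ge q(\mu;Z)-CL,\qquad \ell(g_\mu+r)\le q(\mu;Z)+CL .
$$

**Proof.** (a) At an atom $x\in B$ of a maximizer, $z(x)\ge\int\kappa(x,\cdot)\,d\mu\ge cv_B\mu(B)$. Since $\kappa\ge0$, deletion costs at most $\sum\{z_B^*\mu(B)-cv_B\mu(B)^2\}$. The last inequality is strong concavity on the convex set $\mathcal M$.

(b) Let $\Gamma$ be the sum of $\sum_Bm_B1_{R_B^+}$ and its row, column and overall means. It dominates every $|g_{\mu'}|$. By Lemma 1(b),(c), for $p\ge3$,
$$
\|\Gamma\|_p\le Cp\sum_{2^j\ge v_0/2}2^{-2j/5}(2^jL)^{1/p}\le Cp\,v_0^{-1/15}L^{1/p}.
$$
Expanding the exponential gives $\langle\Gamma^3e^{2\Gamma}\rangle\le CL$ if $v_0$ is large enough.

A displacement multiplies $\kappa(x,y)$ by at most $\min\{C,\,1+Cv(x)^{-2/5}+Cv(y)^{-2/5}\}$. Since $v_{B'}\le4\cdot2^{d(B,B')}v_B$, the squared norm increases by at most $C\sum_{v_B\ge v_0}v_B^{-1/5}\le CL$.

(c) Write $g=g_\mu$. The first inequality follows from $e^u-1-u\le u^2/2+|u|^3e^{|u|}$. For the second, convex duality gives, for $|u|\le1$,
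$$
e^\theta-1-\theta\ge\theta u-\{(1+u)\log(1+u)-u\}\ge\theta u-u^2/2-|u|^3 .
$$
Take $\theta=g+r$ and $u=g1_{\{\Gamma\le1\}}$. Since $\langle gr\rangle=0$, this gives $\langle e^\theta-1-\theta\rangle\ge\frac12\|g\|^2-C\langle\Gamma^3\rangle$. ∎

## 4 Asymptotic power and asymptotic distribution

The first result places no condition on the design, on ties, or on the size of the density ratios.

**Theorem 3.** *If (1) holds and $\rho^2/\sqrt{\Delta(\bar P)}\to\infty$, then the power of the exact test based on $G^2$ tends to one.*

The proof is in Section A.4. The next result shows that this order is optimal near every sequence of null distributions with $\Delta\to\infty$.

**Theorem 4.** *Suppose that $\Delta(P_0)\to\infty$ and $\rho_0^2=o(\sqrt{\Delta(P_0)})$. Consider any sequence of tests with rejection probability at most $\alpha$ when all $P_i=P_0$. Then there are alternatives satisfying (1) and $\rho^2\ge\rho_0^2$ against which the power is at most $\alpha+o(1)$. They can be chosen with $dP_i/dP_0\to1$ uniformly, so that $\Delta(\bar P)\asymp\Delta(P_0)$.*

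**Proof.** We use the second moment method with a sparse prior, as Wei et al. (2019) do for the orthant and the monotone cone.

Let $L^2=\Delta(P_0)$. By Lemma 1(b), the number of blocks with $v_B\ge L^6$ is eventually between $L^2/2$ and $L^2$. Choose a point $x_B$ in each of them. Let $\epsilon\to0$ with $\epsilon L/(1+\rho_0^2)\to\infty$, and let the $\eta_B$ be independent Bernoulli variables with mean $\epsilon/L$. Put
$$
\theta_\eta=\sum_B\eta_Bv_B^{-1/2}\iota_{x_B},\qquad p_\eta(s,t)=\frac{e^{\theta_\eta(s,t)}}{\int_0^1e^{\theta_\eta(s,u)}\,du}.
$$
Then $|\theta_\eta|\le1/L$. Let $P_i$ be the image, under the quantile function of $P_0$, of the density $p_\eta(s,\cdot)$ in row $i$. Since the $x_B$ are pairs of cuts, this density is a function of the response. Thus (1) holds and $dP_i/dP_0\to1$ uniformly.

On the quantile scale, $\log f_i$ is uniformly small and differs from $\theta_\eta$ by an additive function. Additive functions are orthogonal to every $e_x$, so Lemma 1(a) gives $\rho^2\ge c\sum\eta_B$. This exceeds $\rho_0^2$ with probability tending to one.

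For an independent copy $\eta'$,
$$
\int p_\eta p_{\eta'}\,dt-1=\tfrac12\iint\{p_\eta(s,t)-p_\eta(s,u)\}\{p_{\eta'}(s,t)-p_{\eta'}(s,u)\}\,dt\,du .
$$
Bound each difference in absolute value by twice the corresponding difference of $\theta$, expand over blocks, and sum over the $n$ observations. The result is at most
$$
C\sum_{B,B'}\eta_B\eta'_{B'}\frac{\kappa(x_B,x_{B'})}{\sqrt{v_Bv_{B'}}}\le C\sum_B\eta_Bu_B,\qquad u_B=\sum_{B'}\eta'_{B'}2^{-d(B,B')/2}.
$$
Here $u_B\le C$ and $\sum u_B\le C\sum\eta'_B$. The null second moment of the mixture likelihood ratio is therefore at most
$$
E\exp\Big(C\sum\eta_Bu_B\Big)\le E\exp\Big(\frac{C\epsilon}L\sum\eta'_B\Big)\le e^{C\epsilon^2}\to1 .
$$
The mixture approaches the null law in total variation, and it still does so after conditioning the prior on $\rho^2\ge\rho_0^2$. ∎

**Corollary 5.** *Under (1), the exact test is consistent whenever $\rho^2/\log n\to\infty$. For $2\le I\le n$ groups of equal size, the detection boundary for $\rho^2$, in the sense of Theorems 3 and 4, has order*

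- *$\sqrt{\log I\log n}$ for a continuous response, as $n\to\infty$;*
- *$\sqrt{\log I\log J}$ for $2\le J\le n$ categories with pooled probabilities in $[1/(2J),2/J]$, as $IJ\to\infty$.*

**Proof.** Always $\Delta\le1+4\sum_{k,l\ge1}\min(1,n2^{-k-l})\le C\log^2n$. Counting the occupied dyadic intervals gives $\Delta\asymp\log I\log n$ and $\Delta\asymp\log I\log J$ in the two cases. For the lower bounds it suffices to count the intervals with $\bar s,\bar t\ge n^{-1/2}$. ∎

The same quantity governs the null distribution.

**Theorem 6.** *Consider any sequence of margins whose grids satisfy $\Delta\to\infty$. There are constants $a_n,b_n$, depending only on the margins, such that under $H_0$ and conditionally on the margins*
$$
\frac{G^2-a_n}{b_n}\xrightarrow{\ \mathcal L\ }\mathcal N(0,1),\qquad a_n\asymp\Delta,\qquad 2-o(1)\le\frac{b_n^2}{a_n}\le4+o(1).
$$

The proof is in Section A.5.

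## 5 Examples

**A small table.** The duodenal ulcer data analysed by Martín, Mata and Pardo have row cuts $96/417$, $200/417$, $310/417$ and column cuts $240/417$, $369/417$. The six pairs of cuts lie in different blocks, all with $v_B>1$, so $\Delta=7$. Here $\Delta-1$ is simply the number of local odds ratios.

**Ungrouped data.** Let $I=n$ and let the response be continuous. The table is a permutation matrix, with $(n-1)^2$ local odds ratios and all expected counts equal to $1/n$. Nevertheless $G^2$ is asymptotically normal under $H_0$, with centring of order $\log^2n$ and scale of order $\log n$.

To compare with a classical trend test, let $P_i$ be uniform on $(0,m/n)$ for $i\le m$ and uniform on $(m/n,1)$ otherwise, where $\log n\ll m\ll\sqrt n$. Then $\rho^2\ge m$, so the exact test is consistent. Spearman's coefficient differs by $O(m/n)$ from that of the last $n-m$ observations, which are identically distributed. The power of Spearman's test therefore tends to $\alpha$.

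**The stochastic order.** Theorem 3 has no analogue if (1) is weakened to the usual stochastic order. Take two groups of equal size and independent uniform points $y_j,y'_j\in(j,j+1)$. Let $P_1$ be uniform on $\{y_1,\dots,y_m\}$ and $P_2$ uniform on $\{y'_2,\dots,y'_{m+1}\}$. These laws are stochastically ordered, and $\rho^2=(2-\sqrt2)n$. After averaging over the points, the law of the data is within $O(n^2/m)$ in total variation of a uniform sample from $(1,m+1)$. Since $m$ is arbitrary, no level $\alpha$ test of $H_0$ has minimum power above $\alpha$ over these alternatives.

## 6 Summary and conclusion

Under the likelihood ratio order, a separation $\rho^2\gg\log n$ is detectable whatever the size or sparsity of the table. The exact test based on $G^2$ requires no grouping or tuning, and it attains the optimal order $\sqrt\Delta$ for all margins with $\Delta\to\infty$. Other phi-divergence test-statistics may improve constants or small-sample behaviour, but they cannot improve this order. We have not determined sharp constants, a closed form for $a_n$, or which of those statistics attain the same order.

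## A Appendix

### A.1 Lemma

*Let $f\ge0$ on the unit square have uniform margins and satisfy $f(s,t)f(s',t')\ge f(s,t')f(s',t)$ for $s<s'$, $t<t'$. Put $D(x)=\langle fe_x\rangle$ and $\delta(x)=D(x)/v(x)$.*

*(a) $D$ is nonnegative and concave in each variable, with $|\partial_sD|\le D/\bar s$ and $|\partial_tD|\le D/\bar t$. In particular, $D$ changes by at most a bounded factor over bounded logit distances.*

*(b) $|f(x)-1|\le C\delta(x)$ for almost every $x$ with $\delta(x)\le1/2$.*

*(c) If $f=e^{g_\mu+r}$ and $\delta(x)\le c$ for some $x\in B$, then $\mu(B)\le C\delta(x)$.*

**Proof.** We have $D(s,t)=n\int_0^s\int_0^t(f-1)$. Put $a=\int_0^tf(s,u)\,du$ and $b=\int_0^sf(u,t)\,du$. Likelihood ratio order implies stochastic order, so $\partial_sD=n(a-t)$ is nonincreasing in $s$. The same argument applies to $t$. Since $D$ vanishes on the boundary, (a) follows.

By (a), $|a-t|\le\delta\bar t$ and $|b-s|\le\delta\bar s$. Integrating the assumed inequality over $[0,s]\times[0,t]$ and over $[0,s]\times[t,1]$ gives
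$$
f(x)(st+D/n)\ge ab,\qquad f(x)\{s(1-t)-D/n\}\le b(1-a).
$$
Hence $(1-\delta)^2/(1+\delta)\le f(x)\le(1+\delta)^2/(1-\delta)$, which proves (b).

Finally, $\mu(B)$ is at most the log odds ratio of $f$ at four points just surrounding the dyadic rectangle of $B$. Apply (a) and (b) at these points. ∎

### A.2 Lemma

*Let $\sigma$ be uniform and let $\mathcal X$ be a lattice grid with $\Delta(\mathcal X)\le CL^2$. Put $M_B=\max_B|Z|$. Let $\omega_B(\epsilon)$ be the maximum of $|Z(x)-Z(x')|$ over $x\in B$ and lattice points $x'$ with $|s'-s|\le\epsilon\bar s$ and $|t'-t|\le\epsilon\bar t$.*

*(a) $EM_B^p\le C_p(v_B^{p/2}+v_B)$ for $p\ge2$.*

*(b) $\{E\omega_B(\epsilon)^2\}^{1/2}\le C\epsilon^{9/20}\sqrt{v_B}$ for $1/v_B\le\epsilon\le1/2$.*

*(c) With $u=g_{\mu_1}-g_{\mu_2}$,*
$$
E\sup_{\mu_1,\mu_2\in\mathcal M}\Big|\sum_ku(\xi_k)^2-\|u\|^2\Big|\le CL .
$$

*(d) If $z$ is nonrandom and $z_B^*\le\sqrt{v_B}$ for all $B$, then $\operatorname{Var}Q(Z+z)\le CL^2$.*

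*(e) Every block with $v_B\ge v_0$ is within distance $C$ of a block $B'$ with $E\mu_Z(B')\ge c/\sqrt{v_{B'}}$.*

**Proof.** (a) By reflection, consider the quadrant of the origin. For all lattice $t$ simultaneously, $Z(i/n,t)/(1-i/n)$ is a martingale in the filtration generated by $\sigma(1),\dots,\sigma(i)$. The corresponding statement holds for columns. Applying Doob's inequality twice, as in Cairoli's inequality, gives
$$
E\max_{x\le(s,t)}|Z(x)|^p\le C_pE|Z(s,t)|^p\le C_p\{(nst)^{p/2}+nst\},\qquad s,t\le3/4. \tag{3}
$$
The last step uses that hypergeometric absolute central moments are at most the binomial ones (Hoeffding, 1963).

(b) Cover the relevant range of $t$ by $O(1/\epsilon)$ lattice intervals with length of order $\epsilon\bar t$. By exchangeability, the increments of $Z$ over one such interval have the law of $Z$ on an initial interval of the same length. By (3), their maximum over all the intervals has twentieth moment at most $C\epsilon^{-1}(\epsilon v_B)^{10}$. The variable $s$ is treated in the same way.

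(c) For $s\le s'$,
$$
(1_{[0,s]}-s)(1_{[0,s']}-s')=(1-s')1_{[0,s]}-s1_{[0,s']}+ss' .
$$
Thus $\sum_k(e_xe_{x'})(\xi_k)-\langle e_xe_{x'}\rangle$ is a linear combination of four values of $Z$ on the grid. If the dyadic intervals of $s$ and $s'$ are $j$ apart, then
$$
(1-s')\sqrt{\bar s}+s\sqrt{\bar s'}\le C(\bar s\bar s')^{1/4}2^{-j/4}.
$$
By (a), the maximum absolute value of that combination over $x\in B$, $x'\in B'$ has mean at most $C(v_Bv_{B'})^{1/4}2^{-d(B,B')/4}$. Multiplying by $4m_Bm_{B'}$ and summing gives at most $C\sum_{v_B\ge v_0}v_B^{-3/10}\le CL$.

(d) Let $\sigma^{kl}$ be $\sigma$ with the values at $k$ and $l$ exchanged. The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives, for any function $\Phi$,
$$
\operatorname{Var}\Phi(\sigma)\le\frac1n\sum_{k<l}E\{\Phi(\sigma)-\Phi(\sigma^{kl})\}_+^2 . \tag{4}
$$
For $u$ constant on lattice squares, let $\nabla_{kl}u$ be $\sum_ju(\xi_j)$ computed under $\sigma$ minus the same sum under $\sigma^{kl}$. It has four terms, so
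$$
\frac1n\sum_{k<l}|\nabla_{kl}u|^p\le C\Big\{\sum_k|u(\xi_k)|^p+\|u\|_p^p\Big\},\qquad p=2,3. \tag{5}
$$
For $\Phi=Q(Z+z)$, the difference in (4) is at most $\nabla_{kl}g_{\mu_{Z+z}}$. Lemmas 1(a) and 2(a) give $E\|g_{\mu_{Z+z}}\|^2\le CL^2$. Now use (5) and (c).

(e) If $\mu_Z(B)<m_B$, optimality gives $\int\kappa(x_B,\cdot)\,d\mu_Z\ge Z(x_B)_+$. Otherwise this integral is at least $cv_Bm_B\ge c\sqrt{v_B}$. The variable $Z(x_B)$ is centred, with variance at least $v_B/4$ and fourth moment at most $Cv_B^2$. It therefore exceeds $c\sqrt{v_B}$ with probability at least $c$. By Lemma 1(a),
$$
\sum_{B'}2^{-d(B,B')/2}\sqrt{v_{B'}}\,E\mu_Z(B')\ge c .
$$
Each $\sqrt{v_{B'}}\,E\mu_Z(B')$ is at most $C$ by Lemma 2(a). Blocks beyond a large fixed distance thus contribute at most $c/2$. ∎

Call a block *good* if $v_B\ge v_0$ and $M_B\le v_B^{11/20}$, and *bad* otherwise. For $v_B\ge v_0$ put $\omega_B=\omega_B(6v_B^{-2/5})$, which bounds the change in $Z$ under any displacement to lattice points. Parts (a) and (b) give, for every $p>0$,
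$$
\Pr(B\text{ is bad})\le C_pv_B^{-p}\quad(v_B\ge1),\qquad E\sum_Bm_B\omega_B\le C\sum_{v_B\ge v_0}v_B^{-1/15}\le CL . \tag{6}
$$

### A.3 Proposition

*Consider tables with fixed margins under $H_0$, and let $L\to\infty$ and $K=L^{1/2}$. Merge rows and columns by deleting the cuts with $n\bar s<K$ or $n\bar t<K$. Suppose that the remaining grid has $\Delta\le CL^2$, and let $\Lambda=\sup\ell$ and $Q$ refer to that grid. Then*
$$
G^2/2=\Lambda+o_P(L),\qquad G^2/2\le EQ(Z)+O_P(L).
$$

**Proof.** *Step 1: merging.* Suppose that the initial rows ending at deleted cuts contain $1\le k<K$ observations, and that the next row contains $k'$. Given a feasible $\pi$, replace all these rows by their weighted average $\pi'$. This preserves the order restriction.

Let $p_j$ be the fraction of $(k+k')\pi'_j$ contributed by the initial rows. It is nonincreasing in $j$. An observation in column $j$ has $\pi_{ij}/\pi'_j\le(k+k')p_j$ if it belongs to an initial row, and $\pi_{ij}/\pi'_j=(1+k/k')(1-p_j)$ if it belongs to the next row.

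Let $m$ of the $k'$ observations be ranked below all of the first $k$. The loss of loglikelihood is then at most
$$
\sup_{0<p\le1}\{k\log((k+k')p)+k-mp\}\le1+k\log\frac{k(k+k')}{m+1}.
$$
Since $\Pr\{m+1\le u(k+k')\}\le ku$, the loss is at most $1+3K\log K$ with probability at least $1-1/K$. Expression (2) is symmetric in rows and columns, so the other three edges can be merged in turn in the same way. This proves the first assertion. If no grid point remains, then $\Lambda=0$ and the proof is complete.

*Step 2: the fitted odds ratios.* Put $T=L^{1/10}$, and let $N_B$ be the number of points $\xi_k$ in $R_B$. By (6), Lemma A.2(a) and Lemma 1(b), the following event $\Omega_0$ has probability tending to one:

- every block with $v_B\ge T$ is good;
- $N_B\le2T$ whenever $v_B<T$;
- $N_B=0$ whenever $v_B<L^{-3}$.

We work on $\Omega_0$. Replacing $Z$ by $(1-\epsilon)Z$ in (2) corresponds to a strictly positive table, so the modified criterion has a finite maximizer $\theta$, with measure $\mu$. Since $\int Z\,d\mu\ge0$, we have $\ell(\theta)\to\Lambda$ as $\epsilon\downarrow0$. All bounds below are uniform in $\epsilon$.

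By stationarity, $f=e^\theta$ has uniform margins, and $0\le D(x)=(1-\epsilon)Z(x)$ at each atom of $\mu$. Lemma A.1(c) gives $\mu(B)\le Cv_B^{-9/20}\le m_B$ on good blocks. Hence the restriction $\mu_1$ of $\mu$ to good blocks belongs to $\mathcal M$. Write
$$
\theta(s,t)=a(s)+b(t)+\theta_1(s,t)+h(s,t),\qquad\theta_1=\int\iota_x\,d\mu_1,\qquad h=\int\iota_x\,d(\mu-\mu_1).
$$

*Step 3: the row and column effects are bounded.* Fix $(s,t)$ and put $v_*=n(\bar s\vee K/n)(\bar t\vee K/n)$, so that $v_*\ge\max(\bar s,\bar t)$. Among the blocks with $u\le v_B<2u$, at most $C\{1+\log_+(u/v_*)\}$ have $(s,t)\in R_B$. Summing their bounds $m_B$ gives, for $v_0$ large enough,
$$
|\theta_1(s,t)|\le\tfrac1{100}\{1-\log\max(\bar s,\bar t)\}. \tag{7}
$$

Let $\mathcal U$ be the union of the $R_x$ over the atoms $x$ of $\mu-\mu_1$, so that $h=0$ outside $\mathcal U$. Each such rectangle has sides at most $T/K=o(1)$, and $\langle f1_{R_x}\rangle=v(x)\pm D(x)\le2T$.

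Every row gives $\mathcal U$ conditional mass at most $4T/K$. Indeed, a row with $s\le1/2$ meets $\mathcal U$ in at most two intervals, $[0,t']$ and $[t'',1]$. The integral $\int_0^{t'}f(s,t)\,dt$ is nonincreasing in $s$, and the first row has width at least $K/n$, so this integral is at most $2T/K$. The integral $\int_{t''}^1f(s,t)\,dt$ is nondecreasing in $s$ with average $1-t''$, so it is also at most $2T/K$. The other rows and the columns are symmetric.

Normalize by $\int e^b=1$, and call a coordinate *central* if it lies in $[0.1,0.9]$. If either coordinate is central, then $h=0$ and $|\theta_1|\le0.04$. We now use the unit row and column integrals of $f$ in turn:

1. Integrating along central rows gives $|a(s)|\le0.04$ there.
2. Integrating any column over central $s$ gives $e^{b(t)}\le2$. Hence $\int_{0.1}^{0.9}e^b\ge0.6$.
3. Integrating any row over central $t$ gives $a(s)\le C$.
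4. Every row and column has mass at least $1/2$ outside $\mathcal U$, and by (7) the integral of $e^{|\theta_1|}$ along it is bounded. The upper bounds on $a$ and $b$ therefore imply $a,b\ge-C$.

The row and column means of $\theta_1$ are bounded by (7). Consequently $\theta=g+r+h$, with $g=g_{\mu_1}$ and $r$ additive, $|r|\le C$. Moreover $g+r\ge-C$ on positive quadrants and $g+r\le C$ on negative quadrants.

*Step 4: the bad blocks.* We have
$$
\ell(\theta)=\ell(g+r)+\sum_kh(\xi_k)-\langle e^{g+r}(e^h-1)\rangle. \tag{8}
$$
On negative quadrants, the last two terms contribute at most $Cv_B$ for each bad block. On positive quadrants, $u\mapsto e^u-1$ is superadditive on $[0,\infty)$, and $\bigcap_{x\in B}R_x$ has $\langle\cdot\rangle$-measure at least $v_B/4$. A bad block there contributes at most
$$
\sup_{u\ge0}\{uN_B-cv_B(e^u-1)\}\le CN_B^{5/4}v_B^{-1/4}.
$$
The mean of $(v_B+N_B^{5/4}v_B^{-1/4})1_{\{B\text{ bad}\}}$ is at most $Cv_B^{3/4}$ if $v_B<1$. By (6), it is at most $C/v_B$ if $v_B\ge1$. These means sum to at most $CL$.

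Lemma 2(c) now gives $\Lambda\le Q(Z)+O_P(L)$, and Lemma A.2(d) completes the proof. ∎

### A.4 Proof of Theorem 3

Put $L=\max\{\sqrt{\Delta(\bar P)},\rho\}$, $K=L^{1/2}$ and $A=(\rho^2/L)^{1/30}$. All three tend to infinity, and $L=o(n)$ because $\rho^2\le2n$.

*Step 1: a coupling with the null hypothesis.* Let $\bar F$ be the distribution function of $\bar P$, and put $f(s,t)=f_i(\bar F^{-1}(t))$ in row $i$. Lemma A.1 applies to $f$, and $\rho^2=\langle(\sqrt f-1)^2\rangle$.

Let $F_k$ be the distribution function of $f(s,\cdot)$ in the row of observation $k$. Then $F_1\ge\dots\ge F_n$, and their average is uniform. Take independent uniform variables $V_k$, put $U_k=F_k^{-1}(V_k)$, and use $\bar F^{-1}(U_k)$ as the responses. Let $Z$ and $Z_0$ be formed from the ranks of the $U_k$ and the $V_k$ respectively.

We have $Z\ge Z_0$, by an argument going back to Lehmann (1966). Suppose $k$ indexes one of the $j$ smallest $V$'s but not one of the $j$ smallest $U$'s, and $l$ does the opposite. Then $V_k<V_l$ and $U_l<U_k$, which forces $l<k$.

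Let $\hat F_U,\hat F_V$ be the empirical distribution functions, and define
$$
\hat Z(s,t)=Z(s,\hat F_U(t))=\sum_k(1_{\{k\le ns\}}-s)1_{\{U_k\le t\}},\qquad \hat Z_0(s,t)=Z_0(s,\hat F_V(t)).
$$
The numbers $d_k=F_k(t)-t$ are nonincreasing, with partial sums $D(k/n,t)$. By concavity, $\sum_{k\le ns}|d_k|\le2D/(1-s)$ and $\sum_{k>ns}|d_k|\le2D/s$. Hence, with $W=\hat Z-\hat Z_0$,
$$
E\hat Z=EW=D,\qquad\operatorname{Var}W\le2D,\qquad\operatorname{Var}\hat Z\le v+2D. \tag{9}
$$

Define a nonrandom lattice grid $\mathcal X^*$ as follows. Its row cuts are those of the design with $n\bar s\ge K$. Its column cuts are the multiples $t$ of $1/n$ that have $n\bar t\ge K/2$ and lie within $1/n$ of a cut $t^\circ$ of $\bar P$. Fix such a $t^\circ$ for each $t$, and write $x^\circ=(s,t^\circ)$. Then $\Delta(\mathcal X^*)\le CL^2$. From now on, blocks, $\mathcal M$ and $Q$ refer to $\mathcal X^*$ unless stated otherwise.

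Let $\Omega_1$ be the event that both empirical distribution functions satisfy
$$
n|\hat F(t)-t|\le(n\bar t\vee K)^{3/5}\quad\text{for all }t.
$$
Bernstein's inequality at lattice points, together with monotonicity, gives $\Pr(\Omega_1^c)\le C\sum_{j\ge0}e^{-c(j\vee K)^{1/5}}\to0$.

On $\Omega_1$, the map $x\mapsto x'=(s,\hat F_U(t^\circ))$ is almost surely a displacement of $\mathcal X^*$ into the observed grid. Conversely, every observed column cut is $\hat F_U(t)$ for some cut $t$ of $\bar P$. The observed grid, after the merging in Proposition A.3, can therefore be displaced into $\mathcal X^*$, and it has $\Delta\le CL^2$.

*Step 2: the critical value.* Fix any margins compatible with $\Omega_1$, and let $Z_0$ be a null process. Displace the maximizer of the quadratic problem on the merged grid into $\mathcal X^*$. By Lemma 2(b) and (6), this lowers $q$ by at most $CL$ in mean. The image is carried by blocks with $v_B\ge1$.

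Now maximize $q(\cdot;Z_0)$ over all measures on those blocks, without the bounds $m_B$. By Lemma 2(a), the restriction of this maximizer to good blocks belongs to $\mathcal M$. By Lemma 2(a) and (6), restricting it costs at most $CL$ in mean.

The expected quadratic maximum on the merged grid is thus at most $EQ(Z_0)+CL$. Proposition A.3 holds along every sequence of such margins. So on $\Omega_1$, the critical value for $G^2/2$ is eventually at most
$$
EQ(Z_0)+C_\alpha L. \tag{10}
$$

*Step 3: distributing $\rho^2$ among the blocks.* Put $D_B=D(x_B)$, $\delta_B=D_B/v_B$ and $w_B=D_B/\sqrt{v_B}$. Let $\varphi(u)=u^2$ for $|u|\le1$ and $\varphi(u)=2|u|-1$ otherwise. Then $\rho^2\le\langle\varphi(f-1)\rangle$.

In each variable, $f$ is constant on every gap between population cuts. Suppose a gap contains $1/2$ and has length at least $1/8$. Since $f-1$ has zero margins, Jensen's inequality bounds the contribution of that row or column by $C$ times the contribution of the rest. We may therefore discard it.

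Move each coordinate of a remaining point that lies in a gap to the inner endpoint of that gap. For a short gap containing $1/2$, use the left endpoint. Points sent to cuts with $n\bar s<K$ or $n\bar t<K$ lie in edge strips and contribute at most $CK$. For every other point $y$, rounding the column cut outwards gives a block $B$ of $\mathcal X^*$ with $y\in R_B^+$. By Lemma A.1, $|f(y)-1|\le C\delta_B$ almost everywhere if $\delta_B\le c$. Concavity also gives $\langle f1_{R_B^+}\rangle\le4(v_B+D_B)$. It follows that:

- the points assigned to $B$ contribute at most $Cw_B^2$;
- the points assigned to all blocks $B'\le B$ together contribute at most $C(v_B+D_B)$.

Call $B$ *strong* if $D_B\ge A\sqrt{v_B\vee A^{20}}$. Call it *weak* if it is not strong and $v_B\ge A^{20}$. For $l\ge0$, let $\mathcal A_l$ be the antichain of maximal elements among the strong blocks with $\delta_B\ge2^{-l}$, and put
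$$
\mathcal E=\sum_{l\ge0}2^{-l}\sum_{B\in\mathcal A_l}D_B\ \ge\ \sum_{l\ge0}4^{-l}\sum_{B\in\mathcal A_l}v_B. \tag{11}
$$

The blocks below members of $\mathcal A_0$ contribute at most $C\mathcal E$. So do the strong blocks with $\delta_B<1$, as one sees by grouping them according to $2^{-l}\le\delta_B<2^{1-l}$ and using $\sum_{B'\le B}v_{B'}\le Cv_B$.

The family $\{B:v_B<A^{20}\}$ has at most $CL$ maximal elements. Indeed, pairs of them in one quadrant have distinct least upper bounds, each with $v\ge1$. A maximal element with $D_B>A^{20}$ lies below a member of $\mathcal A_0$ and has already been counted. Each other one accounts for at most $CA^{20}$. Altogether,
$$
\rho^2\le C\Big(A^{20}L+\sum_{B\text{ weak}}w_B^2+\mathcal E\Big). \tag{12}
$$

*Step 4: the weak blocks.* Call $B$ *moderate* if $v_B\ge v_0$ and $D_B\le v_B^{3/5}$. For such a block, $\zeta_B=\max_{x\in B}|W(x^\circ)-D(x^\circ)|$ satisfies
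$$
E\zeta_B\le Cv_B^{3/10}\log v_B\le Cv_B^{1/3}. \tag{13}
$$
To see this in the quadrant of the origin, write $\hat Z=\#\{k\le ns:U_k\le t\}-s\,\#\{k:U_k\le t\}$, and likewise for $\hat Z_0$. These four terms are nondecreasing in $s$ and $t$. By Lemma A.1(a), the relevant region has a mesh of $O(v_B^2)$ cells over each of which their means vary by $O(1)$. Their increments across a cell are sums of independent $[0,1]$-valued variables with bounded total mean. At mesh points, $W$ is a sum of independent bounded variables with variance at most $Cv_B^{3/5}$, by (9). Bernstein's inequality and a union bound give (13). In the other quadrants, count from the corresponding corner.

On moderate blocks let $z=\min(cD_B,\sqrt{v_B})$, with $c$ so small that $z(x)\le D(x^\circ)$. Let $z=0$ elsewhere, and take $\mu=\mu_{Z_0+z}$. On $\Omega_1$, for $x$ in a moderate block,
$$
Z(x')=W(x^\circ)+Z_0(s,\hat F_V(t^\circ))\ge Z_0(x)+z(x)-\zeta_B-\omega_B,
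$$
where $\omega_B$ refers to $Z_0$. On the other blocks with $v_B\ge v_0$, we have $Z(x')\ge Z_0(x')\ge Z_0(x)-\omega_B$. By (6), (13), Lemma 2(b) and Lemma A.2(d),
$$
q(\mu';Z)\ge Q(Z_0+z)-O_P(L)\ge EQ(Z_0+z)-O_P(L).
$$

Next, $EQ(Z_0+z)\ge EQ(Z_0)+E\int z\,d\mu_{Z_0}$. For a weak block $B$, the block $B'$ supplied by Lemma A.2(e) has $v_{B'}\ge cA^{20}$ and $w_{B'}\asymp w_B<A$. It is therefore moderate for large $A$, and it contributes at least $c\min(w_B,1)\ge cA^{-2}w_B^2$ to $E\int z\,d\mu_{Z_0}$. Each $B'$ is used a bounded number of times. Hence
$$
q(\mu';Z)\ge EQ(Z_0)+cA^{-2}\sum_{B\text{ weak}}w_B^2-O_P(L). \tag{14}
$$

*Step 5: the strong blocks.* For a small fixed $\epsilon>0$, let $\nu$ put mass $\epsilon\sum_{l:B\in\mathcal A_l}2^{-l}$ at $x_B$. Then $\int D\,d\nu=\epsilon\mathcal E$. By Lemma 1(a),(c) and (11),
$$
\|g_{\nu'}\|^2\le C\epsilon^2\mathcal E,\qquad\|g_{\nu'}\|_p\le Cp\epsilon\sum_l2^{-l}(4^l\mathcal E)^{1/p}\le Cp\epsilon\,\mathcal E^{1/p}\quad(p\ge3).
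$$
Thus $\langle|g_{\nu'}|^3e^{2|g_{\nu'}|}\rangle\le C\epsilon^3\mathcal E$ when $\epsilon$ is small.

For a strong block, (9) shows that $Z(x_B')=\hat Z(x_B^\circ)$ has mean at least $D_B/2$ and standard deviation at most $CD_B/A$. Therefore
$$
\int Z\,d\nu'\ge\{1/2-o_P(1)\}\,\epsilon\mathcal E .
$$
On $\Omega_1$ the cross term satisfies $\langle g_{\mu'}g_{\nu'}\rangle\le C\langle g_\mu g_\nu\rangle$. Since $E\mu(B)\le C/\sqrt{v_B}$, Lemma 1(a) gives
$$
E\langle g_\mu g_\nu\rangle\le C\sum_B\nu(B)\sqrt{v_B}\le C\epsilon\mathcal E/A .
$$

The function $\theta=g_{\mu'}+g_{\nu'}$ is feasible for the observed table. Insert it in (2), and use Lemma 2(b) together with
$$
e^\theta-1-\theta\le\tfrac12\theta^2+8|g_{\mu'}|^3e^{2|g_{\mu'}|}+8|g_{\nu'}|^3e^{2|g_{\nu'}|}.
$$
This gives
$$
G^2/2\ge q(\mu';Z)-CL+\{\epsilon/2-C\epsilon^2-o_P(1)\}\,\mathcal E .
$$
Fix $\epsilon$ small enough. By (12), (14) and $\rho^2=A^{30}L$,
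$$
G^2/2\ge EQ(Z_0)+cA^{28}L-O_P(L).
$$
This exceeds (10) with probability tending to one. ∎

### A.5 Proof of Theorem 6

Put $L=\sqrt\Delta$ and work on the merged grid of Proposition A.3. Our bound on the error of the quadratic approximation has the same order as the fluctuations of $G^2$. We show that this error is nonrandom up to $o_P(L)$. The idea of bounding the variance of a maximized empirical criterion through the norm of its maximizer appears in Boucheron and Massart (2011). Here it is applied to a difference of two maxima.

*Step 1: a compact parameter set.* Let $\Theta$ consist of the functions $g_\mu+r+h$ such that:

- $\mu\in\mathcal M$;
- $r$ is additive and obeys the bound obtained in Step 3 of Section A.3;
- $h=\int\iota_x\,d\lambda$, where $\lambda$ is carried by the blocks with $v_B<T=L^{1/10}$ and $\lambda(B)\le9T^3$.

Put $\Lambda'=\max_\Theta\ell$, so that $\Lambda'\le\Lambda$. We claim that $\Lambda\le\Lambda'+o(1)$ on $\Omega_0$. Take the maximizer $\theta$ of Section A.3.

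Suppose a bad block in a positive quadrant has an atom $x$. Then $Z(x)\ge0$, so $N_B\ge1$ and $v_B\ge L^{-3}$. Also $cv_Be^{\mu(B)}\le\langle f1_{R_x}\rangle\le2T$. Hence $\mu(B)\le C\log L\le9T^3$.

In a bad block of a negative quadrant, the coordinates of the at most $2T$ data points in $R_B$ divide $B$ into at most $9T^2$ product pieces. Move the mass of each piece to its innermost point. This leaves $\theta$ unchanged at the data points and does not raise it elsewhere, so $\ell$ does not decrease. Next, reduce each atom exceeding $T$ to $T$. The sum $\sum\theta(\xi_k)$ does not decrease, and $e^\theta$ changes only where its new value is at most $Ce^{-T}$. The loss is at most $CTLe^{-T}=o(1)$, which proves the claim.

Every $h$ allowed in $\Theta$ satisfies $|h|\le\bar h=9T^3\sum_{v_B<T}1_{R_B}$. By Lemma 1,
$$
\langle\bar h\rangle\le CT^4L,\qquad\|\bar h\|^2\le CT^7L=o(L^2).
$$
Let $g_{\tilde\mu}+r+h$ attain $\Lambda'$. Lemma 2(b),(c) and (8) give, for every $\sigma$,
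$$
Q(Z)-CL\le\Lambda'\le q(\tilde\mu;Z)+CTL+\sum_k\bar h(\xi_k).
$$
Together with Lemma 2(a), this yields
$$
E|\Lambda'-Q(Z)|+E\|g_{\tilde\mu}-g_{\mu_Z}\|^2=o(L^2). \tag{15}
$$

*Step 2: reduction to few cuts.* There are $(1-o(1))L^2$ blocks with $v_B\ge L^{100}$, and none of them was affected by the merging. In each, choose $O(L^2)$ points that approximate every point of the block to relative accuracy $1/L$ in $\bar s$ and $\bar t$. Let $\mathcal Y$ be the resulting set of $m=O(L^4)$ points. Let $Q_{\mathcal Y}(Z)$ be the maximum of $q(\cdot;Z)$ over the measures in $\mathcal M$ carried by $\mathcal Y$, and let $g^\sigma$ be the function $g_\mu$ at the maximizer.

Deleting the mass of $\mu_Z$ on the other blocks costs $O(L\log L)$ in mean, by Lemmas 1(b) and 2(a). Now move the remaining mass to $\mathcal Y$ within its blocks. The linear term changes by at most $\sum\mu_Z(B)\omega_B(1/L)$, which has mean $O(L^{2-9/20})$. The quadratic term changes by a factor $1+O(1/L)$. Thus $E\{Q(Z)-Q_{\mathcal Y}(Z)\}=o(L^2)$.

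Put $\Phi=\Lambda'-Q_{\mathcal Y}(Z)$. By (15) and Lemma 2(a),
$$
E|\Phi|=o(L^2),\qquad E\|g_{\tilde\mu}-g^\sigma\|^2=o(L^2). \tag{16}
$$

*Step 3: the variance of $\Phi$.* Use the maximizer of $\Lambda'$ at $\sigma$ and that of $Q_{\mathcal Y}$ at $\sigma^{kl}$. Since $\nabla_{kl}r=0$,
$$
\Phi(\sigma)-\Phi(\sigma^{kl})\le\nabla_{kl}h+\nabla_{kl}(g_{\tilde\mu}-g^\sigma)+\gamma_{kl},\qquad\gamma_{kl}=\nabla_{kl}(g^\sigma-g^{\sigma^{kl}}).
$$
The first two terms contribute $o(L^2)$ to (4), by (5), the bound on $\|\bar h\|$, (16) and Lemma A.2(c).

Optimality at $\sigma$ and at $\sigma^{kl}$ gives $\gamma_{kl}\ge0$. Exchangeability gives $E\gamma_{kl}=2E\nabla_{kl}g^\sigma$. Since $g^\sigma$ has mean zero, $\sum_{k<l}\nabla_{kl}g^\sigma=n\sum_kg^\sigma(\xi_k)$. By Lemma 2(a), the last sum is at most $C\sum_{v_B\ge v_0}M_B^2/v_B$. Using also (5) and $|g^\sigma|\le\Gamma$, we obtain
$$
\frac1n\sum_{k<l}E\gamma_{kl}\le CL^2,\qquad\frac1n\sum_{k<l}E\gamma_{kl}^3\le C\langle\Gamma^3\rangle\le CL .
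$$
By the Cauchy–Schwarz inequality, $n^{-1}\sum_{k<l}E\gamma_{kl}^2\le CL^{3/2}$. Hence $\operatorname{Var}\Phi=o(L^2)$, and
$$
G^2=2Q_{\mathcal Y}(Z)+2E\Phi+o_P(L). \tag{17}
$$

*Step 4: Gaussian approximation.* Realize $\sigma$ as the ranks of independent uniform variables $V_k$. As in Section A.4, $\hat Z_0(s,t)=Z(s,\hat F_V(t))$ is a sum of independent terms, with mean zero and covariance $\kappa$. Since $\hat F_V$ is independent of $\sigma$,
$$
E\{Z(x)-\hat Z_0(x)\}^2\le\bar s\,E|n\hat F_V(t)-nt|\le\sqrt{v(x)}.
$$

We use Yurinskii's coupling (Pollard, 2002, Chapter 10). Let $S$ be a sum of independent centred vectors in $\mathbb R^m$ whose cubed norms have total mean $\beta$. For each $\tau>0$, it can be coupled with a centred Gaussian vector $S'$ of the same covariance so that
$$
\Pr(|S-S'|>3\tau)\le Cb\,(1+|\log b|/m),\qquad b=\beta m\tau^{-3}.
$$
For $(\hat Z_0(x)/\sqrt{v(x)})_{x\in\mathcal Y}$ we have $\beta\le Cm^{3/2}L^{-50}$. Taking $\tau=L^{-2}$ gives a centred Gaussian process $Z'$ on $\mathcal Y$, with covariance $\kappa$, such that $\max_{\mathcal Y}|Z-Z'|/\sqrt v=O_P(L^{-2})$.

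By Lemma 2(a), $Q_{\mathcal Y}(Z)-Q_{\mathcal Y}(Z')=O_P(1)$. With probability tending to one, all blocks meeting $\mathcal Y$ are good, and the same lemma shows that the bounds $m_B$ are inactive for $Z'$. In that event $2Q_{\mathcal Y}(Z')$ equals
$$
\bar\chi^2=2\max_{\mu\ge0\text{ on }\mathcal Y}q(\mu;Z').
$$
This is the squared norm of the projection of a standard Gaussian vector onto the cone generated by the $e_x$, $x\in\mathcal Y$.

Let $a'=E\bar\chi^2$ and $b_n^2=\operatorname{Var}\bar\chi^2$. Placing mass $cZ'(x)_+/v(x)$ at one point of $\mathcal Y$ in each block shows, by Lemma 1(a), that $a'\ge cL^2$. Theorem 1.1 of Goldstein et al. (2017) states that, for closed convex cones with $a'\to\infty$,
$$
2a'\le b_n^2\le4a',\qquad(\bar\chi^2-a')/b_n\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).
$$
In particular $\bar\chi^2/a'\to1$ in probability. Since $EQ_{\mathcal Y}(Z)\le CL^2$, it follows that $a'\le CL^2$. By (16) and (17), the theorem holds with $a_n=a'+2E\Phi=(1+o(1))a'$. ∎
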